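# A Square-Root Barrier for Black-Box Two-Sided Preconditioning in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperly, Greenbaum, and Nakatsukasa proved that a right preconditioner with $\operatorname{cond}(AP^{-1})=O(1)$ yields a backward stable solution of a numerically nonsingular system $Ax=b$ in $O(\log(1/u))$ matrix–vector operations, where $u$ is the unit roundoff. This paper shows that no algorithm extends their guarantee to two-sided preconditioners with $\operatorname{cond}(L^{-1}AR^{-1})\le C$, for any fixed $C>1$. Suppose that $A$, $L$, and $R$ are normalized, have condition numbers at most $\kappa=u^{-\theta}$, and are accessible only through normwise backward stable products and solves. For fixed $\theta<1/2$, logarithmically many operations still suffice. For fixed $1/2<\theta<1$, the optimal number of operations, in the worst case over all dimensions, is $\kappa u^{1/2+o(1)}$. The lower bound holds for randomized algorithms that otherwise compute exactly. The upper bound is attained by a deterministic algorithm in working precision.

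**Key words.** linear system, split preconditioning, backward stability, matrix–vector complexity, lower bound

**MSC codes.** 65F08, 65F10, 65G50, 68Q17

## 1. Introduction

A preconditioner can be placed to the left of a matrix, to its right, or on both sides. In exact arithmetic, the placement has little effect on the complexity of solving $Ax=b$. Once the preconditioned matrix is well-conditioned, LSQR converges geometrically at a rate independent of $\operatorname{cond}(A)$.

Epperly, Greenbaum, and Nakatsukasa [6] showed that, for right preconditioning, this speed survives rounding errors. Suppose that $\operatorname{cond}(AP^{-1})=O(1)$, that $\operatorname{cond}(A)u\ll1$, and that $A$, $P^{-1}$, and their transposes are applied backward stably. Then Lanczos on the preconditioned normal equations, with iterative refinement, is backward stable after $O(\log(1/u))$ steps. Their experiments indicate that left-preconditioned LSQR behaves even better. They argue that a preconditioner need only be a *near-orthogonalizer*, which leaves its designer far more freedom than approximating $A^{-1}$ would.

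This paper locates a limit to that freedom. When the near-orthogonalizer acts from both sides, rounding errors can raise the cost of solving the system from logarithmic to polynomial in $1/u$, whichever black-box algorithm is used.

### 1.1. The problem: Preconditioning from both sides

All unmarked norms are Euclidean or spectral. Call a triple of real $n\times n$ matrices $(A,L,R)$ **admissible**, with parameters $\kappa$ and $C$, if

- $\|A\|=1$, and the singular values of $A$, $L$, and $R$ lie in $[1/\kappa,1]$;
- the singular values of $L^{-1}AR^{-1}$ lie in $[1/C,1]$.

Up to scaling, the case $L=I$ is the setting of [6]. The goal is a vector $\hat x$ whose backward error $\|b-A\hat x\|/\|\hat x\|$ is of order $u$.

### 1.2. What may an algorithm do?

An algorithm knows $b$, $\kappa$, $C$, and $u$. It learns about the matrices through **calls**. A call takes a vector $z$ and returns the algorithm's choice of

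$$
(A+\Delta)z,\quad (A+\Delta)^\top z,\quad (L+\Delta)^{-1}z,\quad (L+\Delta)^{-\top}z,\quad (R+\Delta)^{-1}z,\quad (R+\Delta)^{-\top}z .
$$

The perturbation satisfies $\|\Delta\|\le u$ and may differ between calls. The algorithm must succeed for all such perturbations. This is the backward stability hypothesis of [6], with any dimensional prefactor absorbed into $u$.

The lower bound allows arbitrary exact computation between calls. The upper bound uses only linear combinations $\alpha y+\beta z$ with precomputed coefficients, each evaluated with error at most $4u(|\alpha|\|y\|+|\beta|\|z\|)$.

### 1.3. The main theorem

**Informal Theorem 1.1 (Cost of two-sided preconditioning).** *Fix $C>1$ and $0<\theta<1$, put $\kappa=u^{-\theta}$, and let $u\to0$. Consider the number of calls needed for backward stability, in the worst case over admissible problems of all dimensions. With a one-sided preconditioner, it is $O(\log(1/u))$. With a two-sided preconditioner, it is $O(\log(1/u))$ if $\theta<1/2$, and it is $\kappa u^{1/2+o(1)}$ if $\theta>1/2$.*

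Formal statements appear in Section 3.2. Without a preconditioner, the worst-case cost is about $\kappa$ products [5]. The theorem therefore has the following reading.

> In the worst case, a two-sided near-orthogonalizer removes a factor of about $u^{-1/2}$ from the condition number, and no more.

The deterministic lower bound has explicit constants. For $u=10^{-16}$, $\kappa=10^{14}$, and $C=\sqrt2$, every deterministic algorithm needs more than 7800 calls on some large system to reach backward error $2.5\times10^{-15}$.

These results concern worst-case matrices and normwise errors. They do not say that typical split preconditioners perform badly. The lower bound does not cover $C=1$ or the stronger promise $L^{-1}AR^{-1}\approx I$. The matching algorithm carries large logarithmic factors, and its purpose is to identify the exponent.

### 1.4. Related work

*Stability of preconditioned iterations.* The closest work is [6]. Carson and Daužickaitė [3] bound the errors of split-preconditioned FGMRES in terms that involve the conditioning of the factors. Bake, Carson, and Ma [2] analyze left-, right-, and split-preconditioned conjugate gradient for positive definite systems. These papers give guarantees for particular methods. They do not rule out faster methods where the guarantees deteriorate.

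*Matrix–vector lower bounds.* For an unpreconditioned system with condition number $k$, relative residual $\varepsilon$ requires $\Omega(k\log(1/\varepsilon))$ products. Deterministic bounds of this type use the resisting oracle of Nemirovski and Yudin [10]. The randomized bound is due to Dereziński, Epperly, and Meyer [5], and Shamir [11] gave a shorter proof. We use the resisting oracle and Shamir's theorem. A bound for exact calls cannot exceed $O(\log(1/u))$ on admissible problems, since LSQR achieves that cost. The new ingredient here is an embedding that hides a hard unpreconditioned problem within rounding error of an admissible one.

*Recursive solvers and refinement.* The upper bound borrows recursive preconditioning, as in [4, 12], and the use of one refinement step to repair block elimination [7]. It also uses the residual gap argument of [8], the stability of the Chebyshev recurrence (see, e.g., [9]), and parallel sums [1].

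### 1.5. Main ideas and outline

The paper rests on two ideas.

1. Any symmetric matrix with condition number up to a constant times $\kappa\sqrt u$ can be embedded in a perturbed admissible problem. Each call reveals no more than one batch of products with that matrix.
2. At a cost of roughly $\kappa\sqrt u$ calls per application, a two-sided preconditioner can be converted into one that tolerates rounding errors.

Section 2 explains both ideas informally. Section 3 contains the statements and proofs.

## 2. One side versus two

### 2.1. Where the one-sided analysis stops

Perturbing $A$ by $\Delta$ changes the preconditioned matrix by $L^{-1}\Delta R^{-1}$. If $L=I$, this change is at most $\kappa u$. With two factors it can reach $\kappa^2u$, as it does for

$$
L=\operatorname{diag}(1,1/\kappa,1),\qquad R=\operatorname{diag}(1,1,1/\kappa),\qquad A=LR .
$$

This suggests a threshold at $\kappa=u^{-1/2}$. It gives no lower bound, because the displayed system is easy to solve. We need a perturbation that destroys information the algorithm cannot cheaply recover.

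### 2.2. A hard example

Let $t$ stand for an eigenvalue of a symmetric matrix $T$, with $1/k\le|t|\le1$. To precondition $T$, we would like to multiply by approximately $1/|t|$, which no low-degree polynomial does. Now consider the identity

$$
\begin{bmatrix}1/a&\sigma t\\0&\sigma a\end{bmatrix}
=\frac1w\begin{bmatrix}a&t\\-t&a\end{bmatrix}\cdot
\begin{bmatrix}1/w&0\\0&\sigma w\end{bmatrix}\cdot
\begin{bmatrix}1&0\\h/\sigma&1\end{bmatrix},
\qquad w=\sqrt{t^2+a^2},\quad h=\frac{t}{aw^2}. \tag{2.1}
$$

The left side is affine in $t$. On the right, the first factor is orthogonal, and the last is nearly the identity when $\sigma$ is large. If the last factor is absorbed into a perturbation of $A$, an affine preconditioner supplies the multiplier $1/w$. For $a\approx1/k$, this is approximately $1/|t|$.

The price is an unwanted multiplier $w$ in a second coordinate. We nearly cancel it by applying (2.1) *from the other side*, with $a$ replaced by $Ca$. This moves the unwanted multiplier to a third coordinate. After $O(\log k)$ alternations, $a$ is large enough that $w$ is nearly constant. The total perturbation is $O(k^2/\sigma^2)$, and $\sigma$ can be of order $\kappa$. Hence $k$ can be of order $\kappa\sqrt u$.

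### 2.3. Rebalancing a preconditioner

For the upper bound, we may assume that $A$ is symmetric and $L=R^\top$. Then $P=R^\top R$ is spectrally equivalent to $AP^{-1}A$. Rounding errors are harmful because $P$ can have eigenvalues below $u$. For $s$ slightly smaller than $u^{-1/2}$, the matrix

$$
H=A(P+s^{-2}I)^{-1}A+s^{-2}I
$$

has no such eigenvalues, and it turns out to be equivalent to $AH^{-1}A$. A shifted solve with $P$ costs about $\kappa/s$ calls. We show that polylogarithmically many shifted solves suffice to invert a matrix equivalent to $H$.

## 3. Analysis

### 3.1. Notation and conventions

Implied constants depend only on $C$ and, in the upper bound, on a parameter $\delta$. They never depend on the dimension. For positive semidefinite operators, $U\asymp V$ means that each is bounded by a constant multiple of the other in the order $\preceq$.

For $M\succ0$, let $\|z\|_M=(z^\top Mz)^{1/2}$. We write $E_M$ and $E_M^*$ for $\mathbb R^n$ with the norms $\|\cdot\|_M$ and $\|\cdot\|_{M^{-1}}$, respectively.

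### 3.2. Main results

**Theorem 3.1 (Lower bound).** *Let $C>1$, $\alpha=\min\{1,\sqrt{C^2-1}\}$, and $\kappa u\le1/4$. Let $k$ be an integer with*

$$
5\le k\le(\alpha/4)^3\,\kappa\sqrt u .
$$

*Consider algorithms that attain backward error at most $1/(4\kappa)$ on admissible problems.*

*(a) A deterministic algorithm needs at least $k/2-2$ calls in the worst case, already in dimension $O(k\log^2k)$.*

*(b) For sufficiently large $k$, a randomized algorithm with success probability at least $2/3$ needs $\Omega(k/\log k)$ calls in the worst case, already in dimension $O(k^2\log^3k)$.*

*Both bounds hold even if $L$ and $R$ are triangular, $\operatorname{cond}(LR)\le\kappa$, products and solves with $L$, $R$, and their transposes are available exactly, and all calls to $A$ use one fixed perturbation.*

**Theorem 3.2 (Upper bound).** *There is an absolute constant $c_0$ with the following property. Fix $C\ge1$ and $0<\delta\le1/4$. Let $u$ be sufficiently small, and let $\kappa\le u^{-1+2\delta}$. A deterministic algorithm in the model of Section 1.2 attains backward error at most $c_0u$ on every admissible problem using*

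$$
O\big(\log(1/u)+\kappa u^{1/2-\delta}\big)
$$

*calls. If bounds $\|L^{-1}\|\le\kappa_L$ and $\|R^{-1}\|\le\kappa_R$ with $\kappa_L\kappa_R\le u^{-1+\delta}$ are known, then $O(\log(1/u))$ calls suffice.*

Informal Theorem 1.1 follows by taking $k$ maximal and $\delta$ arbitrarily small.

The polynomial prefactors permitted in [6] do not evade the lower bound. Fix $\theta\in(1/2,1)$ and a polynomial $p$, and take $k\approx u^{-\epsilon}$ with $\epsilon>0$ small. The hard problems then satisfy $p(n,\log(1/u))\,\kappa u\to0$. They are numerically full rank in the sense of [6], yet backward error $p(n,\log(1/u))\,u$ requires $u^{-\epsilon+o(1)}$ calls.

### 3.3. Roadmap

The lower bound follows from the next lemma, proved in Section 3.4.

**Lemma 3.3 (Embedding).** *Under the hypotheses of Theorem 3.1, there is an integer $m=O(\log k)$, $m\ge2$, with the following property. For every symmetric $T\in\mathbb R^{d\times d}$ with singular values in $[1/k,1]$, there are an admissible triple $(A,L,R)$ of order $2(m+1)d$ and a matrix $\tilde A$ such that:*

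1. *$\|A-\tilde A\|\le u$ and $\|\tilde A^{-1}\|\le\kappa/2$.*
2. *$L$ and $R$ are triangular, and $\operatorname{cond}(LR)\le\kappa$.*
3. *Every $d\times d$ block of $\tilde A$, $L^{\pm1}$, and $R^{\pm1}$ is a multiple of $I$ or of $T$. The pattern and coefficients are independent of $T$, and each matrix has at most $m$ blocks involving $T$.*
4. *After a permutation of block columns, $\tilde A$ is block diagonal, with first block $\mu T$ for some $\mu>0$.*

The upper bound needs more preparation. Replace the problem by

$$
A\leftarrow\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad
R\leftarrow\begin{bmatrix}L^\top&0\\0&R\end{bmatrix},\qquad
b\leftarrow\begin{bmatrix}b\\0\end{bmatrix}. \tag{3.1}
$$

The new triple $(A,R^\top,R)$ is admissible, and each of its calls costs two original calls. In the rest of this subsection and in Sections 3.6–3.8, $A$ is this symmetric matrix. With $P=R^\top R$, we have

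$$
\kappa^{-2}I\preceq P\preceq I,\qquad C^{-2}P\preceq AP^{-1}A\preceq P. \tag{3.2}
$$

Set

$$
\eta=u^\delta,\qquad s=(\eta/u)^{1/2},\qquad \gamma=\eta^{-\tau},\qquad \Lambda=\log(1/u),
$$

where $\tau\le1/8$ is a positive absolute constant chosen below. For small $u$,

$$
s^2u=\eta,\qquad \kappa/s^2\le\eta,\qquad 2\le\Lambda\le\gamma. \tag{3.3}
$$

A routine for a linear map between normed spaces is **accurate** if its error on every input $z$ is $O(\eta)$ times the norm of $z$. It is **coarse** if this holds with $O(\gamma^e\eta)$ for an absolute constant $e$. A **solver** for $M\succ0$ is an accurate routine for $M^{-1}:E_M^*\to E_M$.

Only finitely many exponents $e$ occur in the proofs, and they depend neither on $\tau$ nor on the depth of any recursion. We choose $\tau$ so that $\gamma^{2e}\eta\le1$ for all of them. A coarse error bound then tends to zero, and a product of two such bounds is $O(\eta)$.

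Every weight matrix below has condition number $O(s^4)$. A linear combination therefore has error $O(s^2u)=O(\eta)$, relative to the sum of the weighted norms of its terms. It follows that a bounded number of sums and compositions preserves accuracy for maps of norm $O(1)$. The same operations preserve coarseness for maps of norm $\gamma^{O(1)}$.

Call $M\succ0$ **balanced** if $AM^{-1}A\asymp M$ and $\|M^{-1}\|=O(s^2)$. For balanced $M$,

$$
A:E_M\to E_M^*\ \text{ has norm }O(1)\text{, and a call applies it accurately}, \tag{3.4}
$$

because $\|M^{-1/2}\Delta M^{-1/2}\|=O(s^2u)$.

**Lemma 3.4 (A balanced solver suffices).** *Given a solver for a balanced matrix, $O(\Lambda)$ solves and calls produce $\hat x$ with $\|b-A\hat x\|\le c_1u\|A^{-1}b\|$, where $c_1$ is an absolute constant.*

**Lemma 3.5 (Updating a solver).** *Let $K$ map $\mathbb R^n$ to a weighted Euclidean space $\mathcal H$, with adjoint defined by $z^\top K^*p=\langle Kz,p\rangle_{\mathcal H}$. Suppose that $K^*K\preceq\gamma^2M$, and put*

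$$
M'=M+K^*K,\qquad S=I+KM^{-1}K^* .
$$

*Assume a solver for $M$ and accurate routines for $K:E_{M'}\to\mathcal H$ and $K^*:\mathcal H\to E_{M'}^*$. Then $S$ has a coarse routine. If $S^{-1}$ also has a coarse routine, then $M'$ has a solver that uses each of these routines at most three times.*

**Lemma 3.6 (Rebalancing).** *The matrix $P$ has a solver using two calls. If $\kappa>s$, some balanced matrix has a solver using $\gamma^2(\kappa/s)\Lambda^{O(1)}$ calls.*

These lemmas are proved in Sections 3.6–3.8 and combined in Section 3.9.

### 3.4. Proof of Lemma 3.3

We may assume $C\le\sqrt2$, so that $1+\alpha^2=C^2$. Put

$$
\beta=4/\alpha,\qquad \sigma=\kappa/\beta^3,\qquad a_j=\alpha C^{j-1}/k .
$$

By hypothesis, $k\le\sigma\sqrt u\le\sigma$. Let $m$ be the first index with $a_m\ge1/\alpha$. Then $2\le m=O(\log k)$ and $a_m<C/\alpha$.

*Construction.* Number the blocks $0,\dots,m$. For $1\le j\le m$, let the following matrices act on blocks $j-1$ and $j$:

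$$
\Gamma_j=\begin{bmatrix}a_j^{-1}I&\sigma T\\0&\sigma a_jI\end{bmatrix},\qquad
\Gamma_j^{-1}=\begin{bmatrix}a_jI&-T\\0&(\sigma a_j)^{-1}I\end{bmatrix}.
$$

Define three matrices of order $(m+1)d$:

$$
X=\operatorname{diag}\big(\tfrac\sigma kI,\Gamma_2,\Gamma_4,\dots\big),\qquad
Y=\operatorname{diag}\big(\Gamma_1^\top,\Gamma_3^\top,\dots\big),
$$

$$
D=\sigma^{-1}\operatorname{diag}\big(kT,I,\dots,I,(Ca_m)^{-1}I\big).
$$

Whichever of $X$ and $Y$ leaves block $m$ uncovered has an identity there. Every block in this proof is a function of $T$. After diagonalizing $T$, it suffices to check all estimates for a scalar $t$ with $1/k\le|t|\le1$.

Summing the magnitudes of the entries gives $\|\Gamma_j\|\le\beta\sigma$ and $\|\Gamma_j^{-1}\|\le\beta$. Thus the singular values of $X$ and $Y$ lie in $[1/\beta,\beta\sigma]$. Since $1\le Ca_m\le\beta/2$, those of $D$ lie in $[2/(\beta\sigma),1]$.

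*The preconditioned matrix.* Apply (2.1) to each $\Gamma_j$, writing $w_j$ and $h_j$ for the resulting quantities. This gives

$$
X=Q_X\Sigma_X(I+E),\qquad Y=(I+F)\Sigma_YQ_Y^\top ,
$$

with $Q_X,Q_Y$ orthogonal and $\Sigma_X,\Sigma_Y$ diagonal. The nonzero entries of $E$ are $E_{j,j-1}=h_j/\sigma$ for even $j$. Those of $F$ are $F_{j-1,j}=h_j/\sigma$ for odd $j$. In particular, $E^2=F^2=0$.

Set $D'=(I-E)D(I-F)$. Then

$$
Q_X^\top(XD'Y)Q_Y=\Sigma_XD\Sigma_Y
=\operatorname{diag}\Big(\frac t{w_1},\frac{w_1}{w_2},\dots,\frac{w_{m-1}}{w_m},\frac{w_m}{Ca_m}\Big). \tag{3.5}
$$

Each diagonal entry has magnitude in $[1/C,1]$. For the first entry, use $a_1\le\alpha|t|$. For the middle entries, use $a_{j+1}=Ca_j$. For the last, use $|t|\le\alpha a_m$.

*The perturbation.* The nonzero columns of $E$ have odd indices, and the nonzero rows of $F$ have even indices. Hence $EDF=0$ and $D'-D=-ED-DF$.

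In $ED$ or $DF$, the entry associated with $j\ge2$ has magnitude $|h_j|/\sigma^2\le1/(2a_j^2\sigma^2)$. The entry associated with $j=1$ has magnitude $k|th_1|/\sigma^2\le k/(a_1\sigma^2)$. Each of these two matrices has at most one nonzero entry in any row or column. Therefore

$$
\|D'-D\|\le\frac{2k^2}{\alpha^2\sigma^2}\le\frac{2u}{\alpha^2}. \tag{3.6}
$$

*Normalization.* Define

$$
A=\begin{bmatrix}0&\beta^{-2}D'\\I&0\end{bmatrix},\quad
\tilde A=\begin{bmatrix}0&\beta^{-2}D\\I&0\end{bmatrix},\quad
L=\begin{bmatrix}(\beta X)^{-1}&0\\0&I\end{bmatrix},\quad
R=\begin{bmatrix}I&0\\0&(\beta Y)^{-1}\end{bmatrix}.
$$

By (3.6), $\|A-\tilde A\|\le u/8$. Also $\sigma_{\min}(\tilde A)\ge2/(\beta^3\sigma)=2/\kappa$, so $\sigma_{\min}(A)\ge1/\kappa$. Since $\|\beta^{-2}D'\|\le1$, we have $\|A\|=1$.

The singular values of $L$, $R$, and $LR$ lie in $[1/(\beta^2\sigma),1]\subset[1/\kappa,1]$. The nonzero blocks of $L^{-1}AR^{-1}$ are $XD'Y$ and $I$, so (3.5) gives admissibility. The remaining properties can be read from the definitions. ∎

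### 3.5. Proof of Theorem 3.1

Use the problems of Lemma 3.3, and answer every call exactly with $\tilde A$, $L$, and $R$. By property 3, a call can be simulated by one *batch* of at most $m$ products with $T$, whose input vectors are chosen together.

Suppose that $\|b-A\hat x\|\le\|\hat x\|/(4\kappa)$. Since $u\le1/(4\kappa)$,

$$
\|b-\tilde A\hat x\|\le\|\hat x\|/(2\kappa). \tag{3.7}
$$

By property 1, inequality (3.7) implies $\|\hat x-\tilde A^{-1}b\|\le\|\hat x\|/4$, and hence

$$
\|\hat x-\tilde A^{-1}b\|\le\tfrac13\|\tilde A^{-1}b\|. \tag{3.8}
$$

For $b=(\mu f,0,\dots,0)$, the only nonzero block of $\tilde A^{-1}b$ is $T^{-1}f$. The corresponding block $\hat y$ of $\hat x$ therefore approximates $T^{-1}f$ to relative error $1/3$.

*Deterministic algorithms.* Let $N$ be the largest multiple of four below $k$, so $N\ge k-4$. Let $T_0$ be the $N\times N$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Its eigenvalues are $\cos(j\pi/(N+1))$. Their magnitudes are at least $\sin(\pi/(2N+2))\ge1/(N+1)\ge1/k$.

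Take $d=(m+1)N$ and

$$
T=I+V(T_0-I)V^\top,\qquad f=v_1,
$$

where $V=[v_1,\dots,v_N]$ has orthonormal columns, to be chosen adaptively. Direct substitution gives

$$
T^{-1}f=2(v_2-v_4+\dots-v_N).
$$

Suppose the algorithm makes $q<N/2$ calls. Fix $v_1$ in advance. When batch $i$ arrives, choose $v_{i+1}$ orthogonal to $v_1,\dots,v_i$ and to every query vector so far. All later columns will also be orthogonal to these queries. Since $T_0$ is tridiagonal, the answers to batch $i$ depend only on $v_1,\dots,v_{i+1}$.

When the algorithm stops, choose the remaining columns orthogonal to all queries and to $\hat y$. Each choice has at most $N+mq<d$ orthogonality constraints, so it is possible.

The output $\hat y$ is now orthogonal to $v_{N/2+1},\dots,v_N$. These directions carry half of $\|T^{-1}f\|^2$. The relative error is thus at least $1/\sqrt2>1/3$. A successful algorithm must therefore make at least $N/2\ge k/2-2$ calls.

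*Randomized algorithms.* We use [11, Theorem 1 and (7)], rescaled and with $\varepsilon=1/k$.

**Fact 3.7.** *Let $k$ be sufficiently large. Suppose a randomized algorithm finds $y$ with $\|Ty-f\|\le\|f\|/k$, with probability at least $2/3$, for every $f$ and every symmetric $T$ with singular values in $[1/k,1]$. Then it needs $\Omega(k\log k)$ products with $T$, already in dimension $O(k^2\log^2k)$.*

Given an algorithm that uses $q$ calls, use it to perform exact iterative refinement on $\tilde Ax=(\mu f,0,\dots,0)$, starting from zero. Accept a correction only if it satisfies (3.7) with the current residual as right-hand side. This test costs one more call.

Each attempt is accepted with conditional probability at least $2/3$. By (3.8), each acceptance reduces the forward error by a factor of at least three. Let $\nu=\lceil2\log_3k\rceil$. By Markov's inequality, $5\nu$ attempts yield $\nu$ acceptances with probability at least $2/3$. The relevant block $y$ then satisfies

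$$
\|Ty-f\|\le k^{-2}\|T^{-1}f\|\le\|f\|/k .
$$

Fact 3.7 gives $5\nu m(q+1)=\Omega(k\log k)$, so $q=\Omega(k/\log k)$. ∎

*Remark.* This argument uses only properties 1, 3, and 4 of Lemma 3.3, which survive the symmetrization (3.1). The bounds (a) and (b) therefore also hold for symmetric indefinite $A$ with $L=R^\top$. This is the setting of MINRES with a factored positive definite preconditioner.

### 3.6. Proof of Lemma 3.4

*Inner iteration.* Given $r_0$, compute

$$
d_i=\omega M^{-1}AM^{-1}r_i,\qquad r_{i+1}=r_i-Ad_i .
$$

Since $M$ is balanced, $(M^{-1/2}AM^{-1/2})^2\asymp I$. For a suitable constant $\omega$, the exact step contracts $\|r_i\|_{M^{-1}}$ by a constant factor. By (3.4), the computed step differs from it by $O(\eta)\|r_i\|_{M^{-1}}$. The computed vectors therefore satisfy

$$
\|r_i\|_{M^{-1}}+\|d_i\|_M=O(\varrho^i)\|r_0\|_{M^{-1}}
$$

for a constant $\varrho<1$. Both $M^{-1}$ and $M\asymp AM^{-1}A$ have norm $O(s^2)$. Hence

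$$
\|r_i\|+\|d_i\|=O(s^2\varrho^i)\|r_0\|.
$$

Each residual update has Euclidean error $O(u)(\|r_i\|+\|d_i\|)$. Let $d$ be the computed sum of the first $N=O(\Lambda)$ corrections. Telescoping the updates and including the summation error gives

$$
\|r_0-Ad\|\le\|r_N\|+O(Nus^2)\|r_0\|=O(\Lambda\eta)\|r_0\|. \tag{3.9}
$$

In particular, $\|d\|\le2\kappa\|r_0\|$.

*Outer refinement.* Let $x=A^{-1}b$, let $\hat x$ be the current approximation, and put $r=b-A\hat x$. Compute this residual, use the result as $r_0$, and add $d$ to $\hat x$.

The residual evaluation and the addition together have error at most an absolute constant times $u(\|x\|+\|\hat x\|+\|d\|)$. Moreover, $\|\hat x\|\le\|x\|+\kappa\|r\|$. By (3.9), the new residual has norm at most

$$
O(\Lambda\eta+\kappa u)\|r\|+cu\|x\|\le\eta^{1/2}\|r\|+cu\|x\|
$$

for small $u$, with $c$ absolute. Starting from $\hat x=0$, after $\lceil2/\delta\rceil$ steps the residual is at most $(1+2c)u\|x\|$. ∎

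### 3.7. Proof of Lemma 3.5

The norms defined by $M$ and $M'$ differ by a factor of at most $2\gamma$, as do their duals. The maps $K:E_{M'}\to\mathcal H$, $K^*:\mathcal H\to E_{M'}^*$, and $S^{-1}:\mathcal H\to\mathcal H$ are contractions. Thus any fixed composition of the given routines is coarse. This proves the claim about $S$.

To solve $M'z=g$, perform block elimination followed by one correction:

$$
p=S^{-1}KM^{-1}g,\qquad y=M^{-1}(g-K^*p),\qquad z=y-M^{-1}K^*S^{-1}(Ky-p).
$$

Below, $p$, $y$, and $z$ denote the computed vectors. For the analysis, normalize $\|g\|_{M'^{-1}}=1$, and let $z_*=M'^{-1}g$.

*First step.* Since $S^{-1}KM^{-1}=KM'^{-1}$, the vector $p$ equals $Kz_*$ up to a coarse error. In particular, $\|p\|_{\mathcal H}\le2$.

*Second step.* The vector $g-K^*p$ is formed with error $O(\eta)$ in $E_{M'}^*$. The result equals $g-K^*Kz_*=Mz_*$ up to a coarse error. Since $\|Mz_*\|_{M^{-1}}\le1$, the input to the solver has norm at most two in $E_M^*$.

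The solver's error is therefore equivalent to an $O(\eta)$ change of its input in $E_M^*$, and hence in $E_{M'}^*$. Consequently,

$$
My=g'-K^*p,\qquad \|g'-g\|_{M'^{-1}}=O(\eta). \tag{3.10}
$$

Also, $y$ equals $z_*$ up to a coarse error, so $\|y\|_{M'}\le2$.

*Third step.* Let $f=Ky-p$, evaluated exactly. Its norm obeys a coarse error bound, and (3.10) gives

$$
y-M'^{-1}K^*f=M'^{-1}g' .
$$

The computed value $\hat f$ differs from $f$ by $O(\eta)$. The map $M^{-1}K^*S^{-1}=M'^{-1}K^*$ is a contraction from $\mathcal H$ to $E_{M'}$, so this difference contributes only $O(\eta)$ to $z$.

The error in applying that map to $\hat f$ is bounded by a product of two coarse bounds, which is $O(\eta)$. The final subtraction also contributes $O(\eta)$. Together with (3.10), this proves $\|z-z_*\|_{M'}=O(\eta)$. ∎

### 3.8. Proof of Lemma 3.6

Two calls apply

$$
(R+\Delta_1)^{-1}(R+\Delta_2)^{-\top}
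=R^{-1}\big[(I+\Delta_1R^{-1})^{-1}(I+\Delta_2R^{-1})^{-\top}\big]R^{-\top}.
$$

The bracketed matrix is $I+O(\kappa u)$, so this is a solver for $P$.

Now assume $\kappa>s$. Put

$$
s_j=s\gamma^j,\qquad G_j=(P+s_j^{-2}I)^{-1},
$$

and let $\ell$ be the first index with $s_\ell\ge\kappa$. Then $\ell=O(1)$ and $\gamma^\ell\le\gamma\kappa/s$. Because $\ell$ is bounded, the constants accumulated over $O(\ell)$ uses of Lemma 3.5 remain bounded.

We need one fact about the parallel sum $V:W=(V^{-1}+W^{-1})^{-1}$.

**Proposition 3.8.** *If $U,V,W\succ0$ and $U\preceq W$, then $(V:W)+U\asymp(V+U):W$.*

*Proof.* The quadratic form of a parallel sum is

$$
\|x\|_{V:W}^2=\min_{y+z=x}\big(\|y\|_V^2+\|z\|_W^2\big).
$$

For every such decomposition, $\|y\|_U^2\le2\|x\|_U^2+2\|z\|_W^2$ and $\|x\|_U^2\le2\|y\|_U^2+2\|z\|_W^2$. Substitution shows that each side of the claim is at most three times the other. ∎

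**Step 1: Shifted solves.** Apply Lemma 3.5 along the sequence

$$
P,\quad P+s_\ell^{-2}I,\quad P+s_{\ell-1}^{-2}I,\quad\dots,\quad P+s_0^{-2}I .
$$

At each stage, $\mathcal H$ is Euclidean and $K$ is a multiple of the identity with $K^*K\preceq\gamma^2M$. Scalar multiplication applies $K$ and $K^*$ accurately. It remains to apply $S^{-1}$ coarsely.

The spectrum of $S$ lies in $[1,1+\gamma^2]$. On this interval, $1/\lambda$ is approximated to error $\eta$ by a polynomial of degree $N=O(\gamma\Lambda)$. The polynomial is bounded by two, so its Chebyshev coefficients are bounded by four.

Evaluate it using the three-term Chebyshev recurrence. A local error propagates through $i$ further steps by a Chebyshev polynomial of the second kind, of norm at most $i+1$. If $\zeta$ is the coarse error bound for $S$, induction bounds the error in every recurrence vector by $O(N^2\zeta)$ times the input norm. The total error is $O(N^3\zeta)$, which is again coarse.

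Each stage uses $O(\gamma\Lambda)$ solves from the preceding stage. Every $P+s_j^{-2}I$ therefore has a solver costing

$$
O\big((\gamma\Lambda)^{\ell+1}\big)\le\gamma^2(\kappa/s)\Lambda^{O(1)} \tag{3.11}
$$

calls.

**Step 2: A balanced matrix.** Define

$$
M_0=G_0^{-1},\qquad H=AG_0A+s^{-2}I .
$$

By (3.2), $s^{-2}I\preceq H\preceq M_0$, and

$$
(AG_jA)^{-1}\asymp P^{-1}+s_j^{-2}A^{-2}. \tag{3.12}
$$

Thus $H\asymp(P:s^2A^2)+s^{-2}I$. Since $\kappa\le s^2$, we have $s^{-2}I\preceq s^2A^2$. Proposition 3.8 now gives

$$
H^{-1}\asymp G_0+s^{-2}A^{-2}. \tag{3.13}
$$

Multiplying by $A$ on both sides yields $AH^{-1}A\asymp H$. Hence $H$ is balanced.

For $1\le j\le\ell$, define $M_j=M_{j-1}+\gamma^{2j}H$. Then

$$
\gamma^{2j}H\preceq\gamma^2M_{j-1}\quad(j\ge1),\qquad M_j\asymp P+\gamma^{2j}H\quad(j\ge0). \tag{3.14}
$$

Moreover, $M_0\preceq(1+\kappa^2/s^2)P\preceq2\gamma^{2\ell}P$. By (3.2), this implies $P\preceq2C^2\gamma^{2\ell}H$. Therefore $\gamma^{-2\ell}M_\ell\asymp H$ is balanced.

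We have a solver for $M_0$. The remaining steps pass from $M_{j-1}$ to $M_j$ with only logarithmic overhead.

**Step 3: Factoring the update.** Let $\mathcal H=\mathbb R^n\times\mathbb R^n$, with $\|(r,z)\|_{\mathcal H}^2=\|r\|_{G_0}^2+\|z\|^2$. Define

$$
Jx=(Ax,x/s),\qquad J^*(r,z)=AG_0r+z/s,\qquad \Phi_j(r,z)=(s_j^{-2}G_jr,0).
$$

Then $J^*J=H$. Since the $G_j$ commute, $\Phi_j$ is self-adjoint on $\mathcal H$, with $0\preceq\Phi_j\preceq I$. All three maps have accurate routines:

- For $J:E_H\to\mathcal H$, use $\|\Delta x\|_{G_0}\le su\|x\|\le s^2u\|x\|_H$.
- For $J^*:\mathcal H\to E_H^*$, the solver computes $G_0r$ accurately in $E_{M_0}$, and hence in $E_H$. Then apply (3.4) with $M=H$, and note that $\|z/s\|_{H^{-1}}\le\|z\|$.
- For $\Phi_j$, use $G_j\preceq s_j^2I$ and $G_j\preceq\gamma^{2j}G_0$. The error $e$ in $G_jr$ satisfies $\|e\|=O(\eta)s_j\gamma^j\|r\|_{G_0}$. Therefore $\|s_j^{-2}e\|_{G_0}\le ss_j^{-2}\|e\|=O(\eta)\|r\|_{G_0}$.

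By (3.14), $K=\gamma^jJ$ meets the hypotheses of Lemma 3.5 with $M=M_{j-1}$ and $M'=M_j$. We still need a coarse routine for the inverse of

$$
S_j=I+\gamma^{2j}JM_{j-1}^{-1}J^* .
$$

**Step 4: Projecting onto the range of $J$.** The orthogonal projector in $\mathcal H$ onto this range is $\Pi=JH^{-1}J^*$. By (3.13),

$$
W:=JG_0J^*+BB^*\asymp\Pi,\qquad\text{where}\quad By=s^{-1}JA^{-1}y=(y/s,\;A^{-1}y/s^2).
$$

Regard $B$ as a map from Euclidean space to $\mathcal H$. Its first component is a contraction. Its second component has norm at most $\kappa/s^2\le\eta$. Dropping the second component shows that $\|BB^*-\Phi_0\|=O(\eta)$ in the operator norm of $\mathcal H$.

Since $H\preceq M_0$, the solver for $M_0$ is also an accurate routine for the contraction $G_0:E_H^*\to E_H$. Evaluating $JG_0J^*+\Phi_0$ thus applies $W$ accurately, without any use of $A^{-1}$.

For a suitable constant $\omega$ and $N=O(\Lambda)$, the operator $I-(I-\omega W)^N$ is within $\eta$ of $\Pi$. Because $\|I-\omega W\|\le1$, evaluating it incurs error $O(N\eta)$. Hence $\Pi$ has a coarse routine using $O(\Lambda)$ shifted solves and calls.

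**Step 5: Preconditioning $S_j$.** We claim that

$$
S_j^{-1}\asymp Z_j:=\Pi(\gamma^{-2}I+\Phi_j)\Pi+I-\Pi . \tag{3.15}
$$

Both operators commute with $\Pi$ and equal the identity on its kernel. It suffices to compare their quadratic forms on the range of $J$.

From $S_jJ=J(I+\gamma^{2j}M_{j-1}^{-1}H)$, followed by (3.14) and Proposition 3.8, we obtain

$$
J^*S_j^{-1}J=H:(\gamma^{-2j}M_{j-1})
\asymp H:(\gamma^{-2j}P+\gamma^{-2}H)
\asymp(H:\gamma^{-2j}P)+\gamma^{-2}H .
$$

By (3.13), $G_0\preceq P^{-1}$, and (3.12),

$$
(H:\gamma^{-2j}P)^{-1}=H^{-1}+\gamma^{2j}P^{-1}
\asymp\gamma^{2j}\big(P^{-1}+s_j^{-2}A^{-2}\big)
\asymp\gamma^{2j}(AG_jA)^{-1}.
$$

The resolvent identity gives

$$
\gamma^{-2j}AG_jA=\gamma^{-2j}AG_0A+(1-\gamma^{-2j})\,J^*\Phi_jJ .
$$

The first term on the right is at most $\gamma^{-2}H$. Combining these three displays yields $J^*S_j^{-1}J\asymp J^*(\gamma^{-2}I+\Phi_j)J$, which proves (3.15).

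To apply $S_j^{-1}$ to a vector $f$, start from $p=0$ and iterate

$$
p\leftarrow p+\omega Z_j(f-S_jp).
$$

By (3.15), a suitable constant $\omega$ makes the exact iteration contract the error by a constant factor in the $S_j$-norm. This norm is within a factor $2\gamma$ of the norm of $\mathcal H$.

Both $S_j$ and $Z_j$ have coarse routines. By induction, the computed iterates have norm $O(\|f\|_{\mathcal H})$, and the errors of the individual steps accumulate as a geometric series. After $O(\Lambda)$ steps, we have a coarse routine for $S_j^{-1}$.

**Step 6: Cost.** Lemma 3.5 now gives a solver for $M_j$. It uses $O(\Lambda)$ solves with $M_{j-1}$ and $O(\Lambda^2)$ shifted solves and calls. Since $\ell=O(1)$, the solver for the balanced matrix $\gamma^{-2\ell}M_\ell$ uses $\Lambda^{O(1)}$ shifted solves and calls in total. The bound (3.11) completes the proof. ∎

### 3.9. Proof of Theorem 3.2

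First suppose that $\kappa_L\kappa_R\le u^{-1+\delta}=s^2$. In terms of the original factors, put

$$
M=\operatorname{diag}\Big(\frac{\kappa_L}{\kappa_R}LL^\top,\ \frac{\kappa_R}{\kappa_L}R^\top R\Big).
$$

Then $\|M^{-1}\|\le\kappa_L\kappa_R\le s^2$, and admissibility gives $AM^{-1}A\asymp M$ for the symmetrized matrix $A$. Thus $M$ is balanced. The two-call solver of Section 3.8, applied to each block, is a solver for $M$. Lemma 3.4 then uses $O(\Lambda)$ calls. Taking $\kappa_L=\kappa_R=\kappa$ covers all $\kappa\le s$.

If $\kappa>s$, combine Lemmas 3.4 and 3.6. Since $\gamma^2\le u^{-\delta/4}$, the number of calls is at most

$$
\gamma^2(\kappa/s)\Lambda^{O(1)}\le\kappa u^{1/2-3\delta/4}\Lambda^{O(1)}=O(\kappa u^{1/2-\delta}).
$$

In both cases, the exact solution of the symmetrized system is $(0,x)$, where $x$ solves the original system. The second half $\hat x$ of the computed solution satisfies $\|b-A\hat x\|\le c_1u\|x\|$ for the original $A$ and $b$. Hence $\|\hat x\|\ge(1-c_1\kappa u)\|x\|\ge\|x\|/2$, and the backward error is at most $2c_1u$. ∎
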